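# Distributed Clustering of Directed Graphs by Net Flow: Tight Trade-offs between Rounds, Communication and Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Hermitian clustering partitions a directed graph (digraph) so that the net flow between the clusters is large. When the edges of an undirected graph are spread over several sites, one round of nearly linear communication suffices for spectral clustering. Net flows are differences of cut values, however, and a sparsifier can lose them to cancellation.

This paper determines the communication needed to find three clusters whose cyclic net flow is within a factor $\alpha$ of the optimum, in $n$-vertex digraphs with polynomially bounded integer weights. For every fixed number $r$ of rounds and every $1\leqslant\alpha\leqslant cn^{1/(2r+1)}$, we show that $\widetilde\Theta(n^2/\alpha^{2r+1})$ bits per site are necessary and sufficient. Here local computation is unrestricted, and the lower bound assumes at least $C\alpha^2$ sites. The algorithm rests on a Structure Theorem, which says that power iteration with the Hermitian adjacency matrix keeps its amplification when the normalising degrees are raised arbitrarily between steps. We further show that, for $\alpha$ above a large absolute constant, a polynomial-time protocol with $\widetilde O(n)$ bits per site needs only $O(1+\log n/\log\alpha)$ rounds. With $C\alpha^2$ sites this is optimal, even among protocols that use $n^{2-\varepsilon}$ bits.

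# Chapter 1. Introduction

Graph clustering asks for a partition of the vertices that summarises how a graph is connected. In a trade or migration network, much of this information lies in the direction of the edges. Cucuringu et al. [6] showed that a Hermitian adjacency matrix can expose it. Laenen [13] related the spectrum of this matrix to an objective, the *cyclic flow*, which adds up the net flows around a cycle of three clusters.

Such networks are often dense, and their edges are recorded in many places. Laenen therefore proposed to sparsify the digraph first, in a constant number of rounds and with nearly linear communication, aiming to retain the maximum net flow between clusters. This raises the question of how well *any* algorithm with such resources can cluster a digraph.

Two obstacles stand in the way. Firstly, the best net flow can be polynomially smaller than the total edge weight, so an error that is negligible for cuts can hide it completely. Secondly, eigenvectors approximate the best net flow only under the right normalisation of the Hermitian matrix. The vertex degrees are in general the wrong one. The right one solves a semidefinite program over the whole digraph, and searching for it appears to cost further rounds.

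This paper answers the question in the coordinator model, for polynomially bounded integer weights and unrestricted local computation. For every fixed $r\geqslant1$, every $1\leqslant\alpha\leqslant cn^{1/(2r+1)}$ and at least $C\alpha^2$ sites, the optimal cost of an $r$-round $\alpha$-approximation is

$$\widetilde\Theta\!\left(\frac{n^2}{\alpha^{2r+1}}\right)\quad\text{bits per site.}$$

With $\widetilde O(n)$ bits, the best ratios after one, two and three rounds are thus $n^{1/3}$, $n^{1/5}$ and $n^{1/7}$, up to logarithmic factors. A large constant ratio takes $\Theta(\log n)$ rounds. Hence the first obstacle cannot be avoided, while the second does not affect the exponent. For two clusters, in contrast, one round with $O(n\log n)$ bits finds the exact optimum, by the algorithm of [13, Section 4.3].

The paper is organised as follows. Chapter 2 defines the problem and reviews earlier work. Chapter 3 proves our Structure Theorem, and uses it to design and analyse two protocols. Chapter 4 proves the matching lower bound and gives a consequence for streaming algorithms. Chapter 5 lists what remains open. Standard inequalities and two short proofs are placed in the appendix.

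# Chapter 2. Background

Section 2.1 fixes the notation, Section 2.2 defines the model of computation, and Section 2.3 discusses related work.

## 2.1 Graphs and Matrices

Let $G=(V,E,w)$ be a digraph with $V=\{1,\dots,n\}$ and non-negative integer weights whose sum is at most $n^{10}$; any larger fixed polynomial would do. Both $(u,v)$ and $(v,u)$ may be edges. If this never happens, $G$ is *oriented*. We define the skew-symmetric *flow matrix* $F$ by

$$F_{uv}\triangleq w(u,v)-w(v,u),$$

so that $A=iF$ is the Hermitian adjacency matrix. We assume $F\neq0$, since otherwise every partition is optimal.

The net flow from $S$ to $T$ is $\mathrm{NF}(S,T)\triangleq\mathbf 1_S^\intercal F\mathbf 1_T$. The cyclic flow of a partition of $V$ into three parts, which may be empty, is

$$\mathrm{CF}(S_1,S_2,S_3)\triangleq\left|\mathrm{NF}(S_1,S_2)+\mathrm{NF}(S_2,S_3)+\mathrm{NF}(S_3,S_1)\right|,$$

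and $\mathrm{CF}(G)$ is its maximum over all partitions. We compare it with

$$\Phi\triangleq\max_{x,y\in[-1,1]^n}x^\intercal Fy=\max_{y\in\{\pm1\}^n}\|Fy\|_1 .$$

**Lemma 2.1.** *The following statements hold, and hence $\Phi/8\leqslant\mathrm{CF}(G)\leqslant\Phi$:*

1. *$\mathrm{CF}(S_1,S_2,S_3)=|x^\intercal Fy|$ for $x=\mathbf 1_{S_1}-\mathbf 1_{S_3}$ and $y=\mathbf 1_{S_2}-\mathbf 1_{S_3}$.*
2. *Given $x,y\in\{\pm1\}^n$, one can list without knowing $G$ twelve partitions, one of which has cyclic flow at least $|x^\intercal Fy|/8$.*

The proof is in Appendix A.2.

We write $M_u$ for row $u$ of a matrix $M$, $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_{\mathrm F}$ for the Frobenius norm. For a positive diagonal matrix $D$ with entries $D(u)$, let $\|y\|_D^2\triangleq y^\intercal Dy$. By the Cauchy–Schwarz inequality,

$$\|z\|_1\leqslant\sqrt{\operatorname{tr}D}\cdot\|z\|_{D^{-1}},\qquad \Phi\leqslant\operatorname{tr}D\cdot\|D^{-1/2}FD^{-1/2}\|. \tag{2.1}$$

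We let $\lceil x\rceil_2$ be the least number $2^j\geqslant x$ with $j\in\mathbb Z$. A *seed* is a uniformly random sign vector. The letters $c,C$ denote positive absolute constants, and $\widetilde O,\widetilde\Theta$ hide powers of $\log n$. "With high probability" means with probability $1-O(1/n)$, and $n$ is assumed to be sufficiently large.

## 2.2 Distributed Clustering

We use the coordinator model, as in [5]. Each of $N$ sites holds a weighted digraph on $V$, and $G$ is obtained by adding their weights. For instance, each site may hold the trade records of one commodity. All parties share random bits.

In a *round*, the coordinator sends a message to each site, and the sites then reply simultaneously. Messages are self-delimiting. After $r\geqslant1$ rounds the coordinator outputs a partition. The *cost* is the maximum number of bits exchanged with any one site over all rounds. A protocol is an *$\alpha$-approximation* if, on every input, its output has cyclic flow at least $\mathrm{CF}(G)/\alpha$ with probability at least $2/3$.

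Since $F$ is the sum of the flow matrices of the sites, the coordinator can learn $Fy$ in one round for any vectors $y$ that it chooses.

## 2.3 Related Work

**Flow-Based Clustering and Sparsification.** Following [6, 13], Laenen and Sun [14] studied Hermitian Laplacians for chains of clusters. Hayashi et al. [10] interpreted the spectral method as a relaxation of Laenen's Trade Flow objective. Laenen's sparsifier adapts the degree-based sampling of Sun and Zanetti [19].

For undirected graphs, Chen et al. [5] showed that spectral clustering needs one round and $\widetilde O(n)$ bits per site, since a union of spectral sparsifiers is a spectral sparsifier. Cut sketches are also known for balanced digraphs; see Liu et al. [15] for a recent streaming construction. Their error is relative to the weight of a cut, whereas we need an error relative to the best net flow.

**Approximating the Cut Norm.** Up to a constant factor, $\Phi$ is the cut norm of $F$. Alon and Naor [2] approximate it within a constant by semidefinite programming. Tropp [21] computes the corresponding normalisation by mirror descent, with an eigenvector computation in every step. Krishnan et al. [12] study non-adaptive sketches that estimate the value of such norms, while our task is to find a good solution.

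For a *fixed* normalisation, the effect of a few steps of randomised block power iteration is well understood [9]. Non-decreasing coordinatewise normalisations are familiar from AdaGrad [8], which inspired our update rules. To our knowledge, neither the Structure Theorem nor a tight trade-off between rounds, communication and approximation for the cut norm was known.

**Lower Bounds for Finding a Planted Direction.** Simchowitz et al. [18] proved lower bounds for matrix–vector queries to a random matrix with a planted direction. Kacham and Woodruff [11] showed that, with $k$ linear measurements per round, $\Omega(\log(n^2/k)/\log\log n)$ rounds are needed. Both papers track how knowledge of the planted direction grows with each step, and we follow this plan.

Price and Xun [17] proved a lower bound for mergeable summaries in PCA, using players whose inputs separately look like pure noise. We use that idea as well. Our bound allows arbitrary messages and any number of rounds, and it has the optimal dependence on $\alpha$.

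# Chapter 3. Algorithms

Section 3.1 proves the Structure Theorem. Section 3.2 deduces that a few steps of power iteration embed the vertices so that good clusters are cut out by halfspaces. Section 3.3 turns this into a protocol for any given communication budget, and Section 3.4 shows how to reach a constant ratio.

## 3.1 Structure Theorem

We consider power iteration in which the degrees may be raised at every step. A *run* of length $r$ with *floor* $\delta>0$ consists of diagonal matrices $\delta I\preceq D_1\preceq\dots\preceq D_r$ and the iterates

$$Y_0\triangleq I,\qquad Z_t\triangleq FY_{t-1},\qquad Y_t\triangleq D_t^{-1}Z_t .$$

We write $D\triangleq D_r$, $\tau\triangleq\operatorname{tr}D$ and $\rho_t(u)\triangleq\|(Z_t)_u\|$. The run is *admissible* if $\rho_t(u)\leqslant D_t(u)$ for all $t$ and $u$, that is, if all rows of all $Y_t$ have norm at most $1$.

Raising the degrees changes the eigenvectors, so the directions amplified in early steps could seem useless later. The theorem shows that the run nevertheless amplifies every direction that matters for the *final* degrees.

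**Theorem 3.1** (The Structure Theorem). *For every run and every $\theta>0$, the following statements hold:*

1. *$Z_rZ_r^\intercal\succeq\delta\,\theta^{2r-2}\left(FD^{-1}F^\intercal-\theta^2D\right)$.*
2. *For every $y\in\mathbb R^n$ there is $g\in\mathbb R^n$ such that*
$$\|g\|\leqslant\frac{\|y\|_D}{\sqrt\delta\,\theta^{r-1}},\qquad \|Fy-Z_rg\|_{D^{-1}}\leqslant\theta\|y\|_D .$$

*Proof.* Let $H_t\triangleq FD_t^{-1}F^\intercal-\theta^2D_t$. Since the degrees do not decrease, $H_t\succeq H_{t+1}$. We show by induction that $Z_tZ_t^\intercal\succeq\delta\theta^{2t-2}H_t$. For $t=1$, we have $FF^\intercal\succeq\delta FD_1^{-1}F^\intercal\succeq\delta H_1$.

For the inductive step, let $K=D_t^{-1/2}FD_t^{-1/2}$ and $P=KK^\intercal$. Then $H_t=D_t^{1/2}(P-\theta^2I)D_t^{1/2}$. The matrix $K$ is skew-symmetric and so commutes with $P$. Therefore

$$FD_t^{-1}H_tD_t^{-1}F^\intercal=D_t^{1/2}(P^2-\theta^2P)D_t^{1/2}\succeq\theta^2H_t\succeq\theta^2H_{t+1},$$

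where the first inequality holds because $(P-\theta^2I)^2\succeq0$. As $Z_{t+1}=FD_t^{-1}Z_t$, this completes the induction and proves the first statement.

For the second statement, define the $n\times2n$ matrix $M\triangleq\big[\,Z_r/(\sqrt\delta\,\theta^{r-1}),\ \theta D^{1/2}\,\big]$. The first statement says that $FD^{-1}F^\intercal\preceq MM^\intercal$. Hence $L\triangleq M^\intercal(MM^\intercal)^{-1}FD^{-1/2}$ satisfies $\|L\|\leqslant1$ and $ML=FD^{-1/2}$. Split $LD^{1/2}y$ into halves $g',g''\in\mathbb R^n$, each of norm at most $\|y\|_D$. Then

$$Fy=\frac{Z_rg'}{\sqrt\delta\,\theta^{r-1}}+\theta D^{1/2}g'',$$

and we take $g=g'/(\sqrt\delta\,\theta^{r-1})$. □

**Corollary 3.2.** *Every admissible run satisfies $\|D^{-1/2}FD^{-1/2}\|\leqslant\sqrt2\,(\tau/\delta)^{1/(2r)}$.*

*Proof.* Let $\sigma$ be the norm in question, and take $\theta^2=\sigma^2/2$. By the first statement, $D^{-1/2}Z_rZ_r^\intercal D^{-1/2}$ has an eigenvalue of at least $\delta(\sigma^2/2)^r$. Its trace is $\sum_u\rho_r(u)^2/D(u)\leqslant\tau$. □

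## 3.2 Analysis of the Embedding

Fix an admissible run and an integer $1\leqslant m\leqslant n$. Let $U$ be a matrix whose $d=\Theta(m\log^2n)$ columns are independent seeds, with a sufficiently large implied constant. We embed vertex $u$ as the point

$$\psi(u)\triangleq(Y_rU)_u\in\mathbb R^d .$$

A *halfspace* is a set of the form $\{u:\langle\psi(u),h\rangle\geqslant t\}$. A sign vector is *simple* if its set of positive coordinates is $H_1\cup(H_2\setminus H_3)$ for some halfspaces $H_1,H_2,H_3$. There are at most $(n+1)^{d+1}$ halfspaces by the Sauer–Shelah lemma, and hence $n^{O(d)}$ simple vectors. We set

$$\theta\triangleq\left(\frac{\tau}{\delta m}\right)^{1/(2r+1)},$$

which is at least $1$ because $\tau\geqslant n\delta$. The main result of this section is the following.

**Theorem 3.3.** *If $\Phi\geqslant2^{12}\theta\tau$, then with high probability over $U$ there are simple sign vectors $x,z$ such that $|z^\intercal Fx|\geqslant32\tau$.*

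Informally, the embedding contains a copy of each of two optimal vectors, with correlation about $\theta^{-1/2}$. Pairing the two copies loses a factor $\theta$, and this is the source of the exponent $2r+1$. The difficulty is that the copies must have bounded entries. We obtain them as two successive approximate best responses.

Divide $U$ into $\Theta(\log n)$ *blocks* of $q=\Theta(m\log n)$ columns each, where $q$ is as in Lemma A.1. We state the lemma that gives one response, and prove it after the theorem.

**Lemma 3.4.** *Let $y\in\mathbb R^n$, $\nu>0$ and $\beta\geqslant16$ satisfy $\|y\|_D\leqslant\nu\sqrt\tau$ and $\|Fy\|_1\geqslant\beta\nu\theta\tau$. Let $U',U''$ be two blocks independent of $y$. With probability at least $1-n^{-9}$ over $U'$, there are a number $\kappa\geqslant\beta/4$ and a vector $x=x(U'')$ such that:*

1. *the entries of $x$ are polynomials of degree at most $2$ in the entries of $U''$;*
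2. *the mean $\bar x=\mathbb E_{U''}[x]$ satisfies $\bar x^\intercal Fy\geqslant\kappa\nu\sqrt\theta\,\tau/2$ and $\|\bar x\|_D^2\leqslant\kappa\tau/\theta$;*
3. *with probability at least $1-n^{-9}$ over $U''$, $x$ is a convex combination of simple sign vectors.*

*Proof of Theorem 3.3.* Take four blocks $U_1,\dots,U_4$. Apply Lemma 3.4 with $U_1,U_2$ to a sign vector $y$ with $\|Fy\|_1=\Phi$, using $\nu=1$ and $\beta=2^{12}$. We obtain $\kappa\geqslant2^{10}$ and a vector $x$. Since $F$ is skew-symmetric,

$$\|F\bar x\|_1\geqslant\bar x^\intercal Fy\geqslant\kappa\sqrt\theta\,\tau/2 .$$

So $\bar x$, which depends only on $U_1$, satisfies the hypothesis of the lemma with $\nu'=\sqrt{\kappa/\theta}$ and $\beta'=\sqrt\kappa/2\geqslant16$. A second application, with $U_3,U_4$, gives $\kappa'\geqslant4$ and a vector $z$ such that

$$\bar z^\intercal F\bar x\geqslant\kappa'\nu'\sqrt\theta\,\tau/2\geqslant2\sqrt\kappa\,\tau\geqslant64\tau .$$

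Condition on $U_1$ and $U_3$. Then $x$ and $z$ are independent, and $z^\intercal Fx$ is a polynomial of degree at most $4$ in independent signs, with mean at least $64\tau$. By Lemma A.2, $|z^\intercal Fx|\geqslant32\tau$ with probability at least $9^{-4}/2$.

If, in addition, $x$ and $z$ are convex combinations of simple vectors, then some pair of simple vectors does at least as well. Thus four blocks succeed with probability at least $9^{-5}$. There are $\Theta(\log n)$ disjoint groups of four blocks, so one of them succeeds with high probability. □

*Proof of Lemma 3.4.* Take $g$ from the second statement of Theorem 3.1, and write $f\triangleq Z_rg$ and $\Lambda\triangleq\nu\theta^{3/2}$. By the choice of $\theta$,

$$\|g\|/\sqrt m\leqslant\Lambda,\qquad\|Fy-f\|_{D^{-1}}\leqslant\theta\nu\sqrt\tau. \tag{3.1}$$

By (2.1), it follows that $\|f\|_1\geqslant(\beta-1)\nu\theta\tau\geqslant\beta\nu\theta\tau/2$.

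Define two estimates of $f$ by $f'\triangleq Z_rU'U'^\intercal g/q$ and $f''\triangleq Z_rU''U''^\intercal g/q$. Both have mean $f$. By admissibility, (3.1) and Lemma A.1, with probability at least $1-n^{-9}$ we have

$$|f'_u-f_u|\leqslant\Lambda D(u)\quad\text{for all }u, \tag{3.2}$$

and likewise for $f''$. Fix $U'$ satisfying (3.2). The sets $H_\pm\triangleq\{u:\pm f'_u\geqslant2\Lambda D(u)\}$ are disjoint halfspaces, because $f'_u/D(u)$ is a linear function of $\psi(u)$. We define

$$x_u\triangleq\begin{cases}\pm1&\text{if }u\in H_\pm,\\ f''_u/(4\Lambda D(u))&\text{otherwise.}\end{cases}$$

The first statement is immediate. Outside $H_+\cup H_-$ we have $|f_u|\leqslant3\Lambda D(u)$, so $x\in[-1,1]^n$ whenever $f''$ satisfies (3.2). In that case $x$ is the average, over $t\in(-1,1)$, of the sign vectors that are positive exactly on $\{u:x_u\geqslant t\}$. These are all simple, which proves the third statement.

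For the second statement, define $\kappa$ by $\bar x^\intercal f=\kappa\nu\sqrt\theta\,\tau$. On $H_\pm$ we have $\bar x_uf_u=|f_u|\geqslant\Lambda D(u)$. Elsewhere, $\bar x_uf_u=f_u^2/(4\Lambda D(u))=4\Lambda D(u)\bar x_u^2$. In both cases $\bar x_uf_u\geqslant\Lambda D(u)\bar x_u^2$, and so

$$\|\bar x\|_D^2\leqslant\bar x^\intercal f/\Lambda=\kappa\tau/\theta .$$

Applying the Cauchy–Schwarz inequality outside $H_+\cup H_-$ gives

$$\frac{\beta\nu\theta\tau}{2}\leqslant\|f\|_1\leqslant\bar x^\intercal f+\sqrt{4\Lambda\tau\cdot\bar x^\intercal f}\leqslant(\kappa+2\sqrt\kappa)\,\nu\theta\tau .$$

Since $\beta\geqslant16$, this forces $\kappa\geqslant\beta/4\geqslant4$. Finally, by (3.1),

$$\bar x^\intercal Fy\geqslant\bar x^\intercal f-\|\bar x\|_D\cdot\theta\nu\sqrt\tau\geqslant(\kappa-\sqrt\kappa)\,\nu\sqrt\theta\,\tau\geqslant\kappa\nu\sqrt\theta\,\tau/2 .\qquad\square$$

## 3.3 Distributed Algorithm

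**Theorem 3.5.** *For all integers $1\leqslant r\leqslant\log_2n$ and $1\leqslant m\leqslant n$, and for any number of sites, there is an $r$-round protocol of cost $\widetilde O(nm)$ with approximation ratio*

$$O\left(\sqrt r\cdot(n/m)^{1/(2r+1)}\right).$$

*After the last round, the coordinator searches through $\exp(\widetilde O(m))$ partitions.*

We first describe three subroutines.

**Executing a run.** The coordinator never forms $Y_t$. It keeps $Y_tg$ for a collection of seeds $g$, and in round $t$ it obtains $Z_tg=F(Y_{t-1}g)$ from the sites. The collection consists of $r$ batches of $O(\log n)$ seeds, and some *spare* seeds.

Batch $t$ is used only in round $t$. Let $e_t(u)$ be twice the root mean square of $(Z_tg)_u$ over this batch. The coordinator chooses $D_t$ as a function of $e_1,\dots,e_t$. Since $Z_t$ depends only on earlier batches, Lemma A.1 gives, with high probability,

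$$\rho_t(u)\leqslant e_t(u)\leqslant4\rho_t(u)\quad\text{for all }t\text{ and }u. \tag{3.3}$$

We condition on batches for which (3.3) holds. The spare seeds remain independent of the run.

Our degrees will be powers of two between $n^{-O(1)}$ and $n^{O(1)}$. All transmitted numbers are then exact dyadic rationals with $O(r\log n)$ bits, so each seed costs $\widetilde O(n)$ bits when $r=O(\log n)$. If a failure of (3.3) would cause the budget to be exceeded, the protocol stops.

**Rounding a witness.** A *witness* is a matrix $W$ with $n$ rows, each of norm at most $1$. Its value is

$$\operatorname{val}(W)\triangleq\sum_u\|(FW)_u\|.$$

The coordinator *holds* $W$ if it knows $Wg$ and $FWg$ for $\Theta(\log n)$ seeds $g$ independent of $W$. After one round it holds $I$, whose value we denote by $\rho\triangleq\sum_u\|F_u\|$. Note that $\rho\geqslant\Phi/\sqrt n$. After a run, it holds any witness that is a known multiple of $[Y_0,\dots,Y_{r-1}]$, by using separate spare seeds for the $r$ parts.

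**Lemma 3.6.** *Suppose that the coordinator holds $O(\log n)$ witnesses, including $I$, and let $\omega$ be their largest value. Then in polynomial time it can list partitions, one of which has cyclic flow at least $\omega/64$ with high probability.*

*Proof.* We treat every witness in the same way, and analyse a witness $W$ of value $\omega$, with seeds $g_1,\dots,g_k$. Define vectors in $\mathbb R^k$ by

$$a_u\triangleq\frac{1}{\sqrt k}\big(\operatorname{sign}(FWg_j)_u\big)_{j},\qquad b_v\triangleq\frac1{2\sqrt k}\big((Wg_j)_v\big)_{j}.$$

By Lemma A.1, with high probability they have norm at most $1$ and $\sum_{u,v}F_{uv}\langle a_u,b_v\rangle\geqslant\omega/4$. Lemma A.3 then samples sign vectors with $\mathbb E[x^\intercal Fy]\geqslant0.14\,\omega$. Since $x^\intercal Fy\leqslant\Phi\leqslant\sqrt n\,\omega$, a sample reaches $\omega/8$ with probability at least $0.015/\sqrt n$. We draw $n$ samples and apply Lemma 2.1 to each. □

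**Selecting a partition.** No round is left for comparing the candidates, so we prepare for this in the first round. We use the inner product sketch of Alon et al. [1], and charge each pair of vertices to its lighter member, in the spirit of [3].

**Lemma 3.7.** *Let $\ell\geqslant\ln n$. An additional message of $\widetilde O(n\ell)$ bits from each site in the first round has the following property. Given a list of at most $e^\ell$ partitions, chosen independently of this message, the coordinator can with high probability estimate all their cyclic flows to within $\rho/256$.*

*Proof.* The coordinator obtains estimates $e_1(u)$ as in (3.3). It also obtains $\langle F_u,g_u\rangle$ for every $u$, where $g_1,\dots,g_n$ are independent seeds, and this is repeated $O(\ell)$ times. Afterwards it renumbers the vertices so that $e_1(1)\geqslant\dots\geqslant e_1(n)$. Then $u\|F_u\|\leqslant\sum_{v\leqslant u}e_1(v)\leqslant4\rho$.

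For $x,y\in[-1,1]^n$, let $z^{(u)}$ have coordinates $x_uy_v-x_vy_u$ for $v<u$, and $0$ otherwise. We have $\|z^{(u)}\|^2\leqslant4u$, and skew-symmetry gives $x^\intercal Fy=\sum_u\langle F_u,z^{(u)}\rangle$. By Lemma A.1, the estimate $\sum_u\langle F_u,g_u\rangle\langle z^{(u)},g_u\rangle$ is unbiased, with variance at most

$$\sum_u8u\|F_u\|^2\leqslant32\rho^2 .$$

An average of $O(1)$ repetitions is within $\rho/256$ of $x^\intercal Fy$ with probability at least $3/4$. A median of $O(\ell)$ such averages therefore fails with probability at most $e^{-2\ell}$. Lemma 2.1 and a union bound finish the proof. □

Our lists always include the output of Lemma 3.6, and hence a partition with cyclic flow at least $\rho/64$. So the partition with the largest estimate has at least half the cyclic flow of the best one in the list.

**Algorithm Description.** For every power of two $\delta\in[n^{-3},n^{11}]$, in parallel, the coordinator executes a run of length $r$ with

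$$D_t(u)\triangleq\big\lceil\max\{\delta,e_1(u),\dots,e_t(u)\}\big\rceil_2 .$$

It uses spare seeds to obtain the embedding $\psi$ and the witness $W=[Y_0,\dots,Y_{r-1}]/\sqrt r$. It then lists the partitions given by Lemma 3.6, together with those given by Lemma 2.1 for all pairs of simple sign vectors. It outputs the partition with the largest estimate from Lemma 3.7.

**Algorithm Analysis.** Either the degrees grow, in which case the witness is good, or they stay small, in which case the embedding is good.

*Proof of Theorem 3.5.* The protocol uses $\widetilde O(m)$ seeds and $\ell=O(m\log^3n)$, so its cost is $\widetilde O(nm)$. By (3.3), every run is admissible and satisfies

$$n\delta\leqslant\tau\leqslant n\delta+8\sum_u\Big(\sum_{t=1}^r\rho_t(u)^2\Big)^{1/2}=n\delta+8\sqrt r\operatorname{val}(W).$$

Let $\gamma\triangleq(n/m)^{1/(2r+1)}$, and consider the run for which

$$2^{-15}\,\Phi/\gamma<n\delta\leqslant2^{-14}\,\Phi/\gamma .$$

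If $\tau\geqslant2n\delta$, then $\operatorname{val}(W)\geqslant n\delta/(8\sqrt r)$, and Lemma 3.6 lists a partition with cyclic flow at least $n\delta/(512\sqrt r)$.

If $\tau<2n\delta$, then $\theta\leqslant2\gamma$, and so $2^{12}\theta\tau\leqslant\Phi$. Theorem 3.3 and Lemma 2.1 then give a listed partition with cyclic flow at least $4\tau\geqslant4n\delta$.

In both cases the output has cyclic flow $\Omega(\Phi/(\sqrt r\,\gamma))$ with high probability. □

## 3.4 Reaching a Constant Ratio

The factor $\sqrt r$ prevents Theorem 3.5 from giving a constant ratio at nearly linear cost. We remove it by running several phases of geometrically increasing length.

**Theorem 3.8.** *There is an absolute constant $\alpha_0$ such that, for every $\alpha\geqslant\alpha_0$ and any number of sites, a polynomial-time protocol of cost $\widetilde O(n)$ is an $\alpha$-approximation in $O(1+\log n/\log\alpha)$ rounds.*

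A positive diagonal matrix $Q$ is a *certificate* if $\|Q^{-1/2}FQ^{-1/2}\|\leqslant1$. Equivalently, the Hermitian Laplacian $Q-A$ is positive semidefinite. By (2.1), every certificate satisfies $\Phi\leqslant\operatorname{tr}Q$. One phase reduces the gap between certificates and witnesses to its square root.

**Lemma 3.9.** *Let $2^{36}\leqslant B\leqslant4n$ and let $Q$ be a certificate. With high probability, a run of length $r=\lceil12\ln n/\ln B\rceil$ produces a witness $W$ and a certificate $Q'$ such that*

$$\operatorname{tr}Q'\leqslant\sqrt B\cdot\max\{\operatorname{tr}Q/B,\ \operatorname{val}(W)\}.$$

*Proof of Theorem 3.8.* Let $\alpha_0=2^{43}$, and let $\omega$ denote the largest value of a witness held so far. We maintain a certificate $Q$ and a number $B$ with $\operatorname{tr}Q\leqslant B\omega$. Since $\|F\|\leqslant\|F\|_{\mathrm F}\leqslant\rho$, after one round we can take $Q=(\sum_ue_1(u))\cdot I$ and $B=4n$.

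While $B>\alpha/128$, we apply Lemma 3.9 and replace $(Q,B)$ by $(Q',\sqrt B)$. This preserves the invariant. As $\ln B$ halves in every phase, the lengths of the runs sum to $O(\log n/\log\alpha)$. Throughout we have $1\leqslant\operatorname{tr}Q\leqslant n^{O(1)}$, so the degrees defined below are polynomially bounded and the cost is $\widetilde O(n)$.

At the end, $\Phi\leqslant\operatorname{tr}Q\leqslant\alpha\omega/128$. Lemmas 3.6 and 3.7 return a partition with cyclic flow at least $\omega/128\geqslant\Phi/\alpha$. □

*Proof of Lemma 3.9.* Define

$$\delta\triangleq\frac{\operatorname{tr}Q}{nB},\qquad b(u)\triangleq\delta+\frac{Q(u)}B,\qquad s_t(u)\triangleq\Big(\sum_{j\leqslant t}e_j(u)^2\Big)^{1/2}.$$

Call $u$ *saturated* at time $t$ if $s_t(u)>BQ(u)$. We set

$$D_t(u)\triangleq\begin{cases}\lceil4rB\operatorname{tr}Q\rceil_2&\text{if $u$ is saturated at time }t,\\ \lceil\max\{b(u),s_t(u)\}\rceil_2&\text{otherwise.}\end{cases}$$

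These degrees are non-decreasing and at least $\delta$. The run is admissible by induction on $t$. For unsaturated vertices this follows from (3.3), and for saturated ones from $\rho_t(u)\leqslant\sum_v|F_{uv}|\leqslant\Phi\leqslant\operatorname{tr}Q$. Moreover, $\tau/\delta\leqslant8rn^2B^2\leqslant n^6$, so Corollary 3.2 gives

$$\|D^{-1/2}FD^{-1/2}\|\leqslant\sqrt2\,n^{3/r}\leqslant\sqrt2\,B^{1/4}. \tag{3.4}$$

*The witness.* While $u$ is unsaturated, $D_t(u)$ is a power of two in $[b(u),2B^2b(u)]$, and so takes at most $2\log_2B+2$ values. Since $s_t(u)\leqslant D_t(u)$, the steps that share one such value contribute at most $1$ to $\sum_t\rho_t(u)^2/D_t(u)^2$. All saturated steps together also contribute at most $1$. Hence, with $k\triangleq2\log_2B+4$, the matrix $W\triangleq[Y_0,\dots,Y_{r-1}]/\sqrt k$ is a witness. By (3.3),

$$\sum_us_r(u)\leqslant4\sqrt k\operatorname{val}(W).$$

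*The certificate.* Let $\widehat D(u)=BQ(u)$ if $u$ is saturated at time $r$, and $\widehat D(u)=D(u)$ otherwise. Then $Q(u)/B\leqslant\widehat D(u)\leqslant2b(u)+2s_r(u)$, and so

$$\operatorname{tr}\widehat D\leqslant4\operatorname{tr}Q/B+8\sqrt k\operatorname{val}(W).$$

Consider $\widehat K=\widehat D^{-1/2}F\widehat D^{-1/2}$. Its principal submatrix on the unsaturated vertices has norm at most $\sqrt2B^{1/4}$, by (3.4). Its saturated rows are obtained from those of $Q^{-1/2}FQ^{-1/2}$ by multiplying the rows by $B^{-1/2}$ and the columns by at most $B^{1/2}$. They therefore form a matrix of norm at most $1$, and so do the saturated columns.

Thus $\|\widehat K\|\leqslant\sqrt2B^{1/4}+2\leqslant4B^{1/4}$, and $Q'\triangleq4B^{1/4}\widehat D$ is a certificate. Its trace satisfies the stated bound because $48\sqrt k\leqslant B^{1/4}$ for $B\geqslant2^{36}$. □

# Chapter 4. Lower Bounds

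This chapter shows that both protocols are optimal. Section 4.1 defines the hard distribution and bounds what a protocol can learn about it. Section 4.2 turns the distribution into digraphs, and Section 4.3 discusses the consequences.

**Theorem 4.1.** *Let $r\geqslant1$ and $\alpha\geqslant1$, and suppose that there are at least $3\cdot10^5\alpha^2$ sites. Every $r$-round $\alpha$-approximation in which each site sends at most $s$ bits satisfies*

$$s+n\geqslant\frac{n^2}{(C\alpha)^{2r+1}} .$$

*If the protocol is only required to work on unweighted oriented graphs, with each edge held by one site, then $s+n\geqslant n^2/\big((C\alpha)^{2r+5}\ln^4n\big)$.*

## 4.1 The Hard Distribution

Let $X$ be a $p\times p$ matrix with independent standard Gaussian entries. Independently, let $b$ be uniform in $\{\pm p^{-1/2}\}^p$, and let $z$ be a standard Gaussian vector. We set

$$a\triangleq(Xb+z)/\sqrt2,\qquad\eta\triangleq(a,b).$$

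Let $\mu_X$ be the law of $\eta$ given $X$, and $\mu=\mathbb E[\mu_X]$ its marginal law. Under $\mu$, the vector $a$ is standard Gaussian and independent of $b$.

To generate an input, draw $\eta\sim\mu$. Then draw $X_1,\dots,X_N$ independently from the law of $X$ given $\eta$, and give $X_j$ to site $j$. Each site on its own holds a standard Gaussian matrix. Gaussian conditioning shows, however, that

$$X_\Sigma\triangleq\sum_jX_j=\frac N{\sqrt2}\,ab^\intercal+\sqrt N\,X_0\big(I-(1-2^{-1/2})bb^\intercal\big), \tag{4.1}$$

where $X_0$ is a standard Gaussian matrix independent of $\eta$. We write $\mathrm I$ for mutual information and $\mathrm{KL}$ for relative entropy, both in nats.

**Lemma 4.2.** *Let $\Pi_r$ be the transcript of a deterministic $r$-round protocol on this input, in which each site sends at most $s$ bits. Then $\mathrm I(\eta;\Pi_r)+1\leqslant(601N)^r(s/p+1)$.*

The proof uses the following inequality for a single site, which we prove afterwards. It says that information about one site's matrix is worth $p$ times less as information about $\eta$.

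**Lemma 4.3.** *Every finitely valued random variable $\Pi$ jointly distributed with $(\eta,X)$ satisfies*

$$\mathrm I(\eta;\Pi)\leqslant300\left(\mathrm I(\eta;\Pi\mid X)+\frac{\mathrm I(X;\Pi)}p+1\right).$$

*Proof of Lemma 4.2.* Let $\mathrm I_t=\mathrm I(\eta;\Pi_t)$. The coordinator's messages are determined by those of the sites, which we order by round and then by site. The inputs that produce a given prefix $P$ of this sequence form a product set. So $X_1,\dots,X_N$ are independent given $(\eta,P)$.

Fix a site $j$, and let $M$ be the message that follows $P$. If another site sends $M$, then $\mathrm I(\eta,X_j;M\mid P)=\mathrm I(\eta;M\mid P)$. This quantity bounds both $\mathrm I(\eta;M\mid X_j,P)$ and $\mathrm I(X_j;M\mid P)$. If site $j$ sends $M$, then the first of these two is $0$, and the second is at most the expected length of $M$.

Let $M_j$ be the message of site $j$ in round $t+1$, which is a function of $(X_j,\Pi_t)$. The chain rule gives

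$$\mathrm I(\eta;\Pi_t,M_j\mid X_j)\leqslant\mathrm I_t,\qquad\mathrm I(X_j;\Pi_t,M_j)\leqslant\mathrm I_t+s .$$

By Lemma 4.3, $\mathrm I(\eta;M_j\mid\Pi_t)\leqslant\mathrm I(\eta;\Pi_t,M_j)\leqslant600(\mathrm I_t+s/p+1)$. The messages $M_1,\dots,M_N$ are independent given $(\eta,\Pi_t)$, so

$$\mathrm I_{t+1}\leqslant\mathrm I_t+\sum_j\mathrm I(\eta;M_j\mid\Pi_t)\leqslant\mathrm I_t+600N(\mathrm I_t+s/p+1).$$

Thus $\mathrm I_t+s/p+1$ grows by a factor of at most $601N$ per round, and $\mathrm I_0=0$. □

To prove Lemma 4.3, we compare entropies through a Gaussian coupling, a technique used by Polyanskiy and Wu [16] in a different setting.

*Proof of Lemma 4.3.* For each value of $\Pi$, use Lemma A.4 to couple the conditional law of $X$ with a standard Gaussian matrix $X'$. We sample $X'$ independently of $\eta$ given $(X,\Pi)$. Then $X'$ is independent of $\Pi$, and $\Delta\triangleq X-X'$ satisfies

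$$\mathbb E\|\Delta\|_{\mathrm F}^2\leqslant2\,\mathrm I(X;\Pi).$$

Let $\pi$ be the law of $\eta$ given $(X,X',\Pi)$, and let $J\triangleq\mathrm{KL}(\pi\,\|\,\mu_X)$. Then $\mathbb E[J]=\mathrm I(\eta;\Pi\mid X)$.

Given $\Pi$, the average of $\pi$ is the conditional law of $\eta$, and the average of $\mu_{X'}$ is $\mu$. By the joint convexity of relative entropy,

$$\mathrm I(\eta;\Pi)\leqslant\mathbb E\big[\mathrm{KL}(\pi\,\|\,\mu_{X'})\big]. \tag{4.2}$$

With $z=\sqrt2a-Xb$, we have $\ln(d\mu_X/d\mu_{X'})=\langle z,\Delta b\rangle+\|\Delta b\|^2/2$. Under $\mu_X$, the exponential of $\langle z,\Delta b\rangle-\|\Delta b\|^2/2$ has mean $1$. By Lemma A.5, the mean of $\langle z,\Delta b\rangle-\|\Delta b\|^2/2$ under $\pi$ is therefore at most $J$. Hence

$$\mathrm{KL}(\pi\,\|\,\mu_{X'})\leqslant2J+\mathbb E_\pi\|\Delta b\|^2. \tag{4.3}$$

It remains to bound the last term. Suppose first that $\|\Delta\|\leqslant8\sqrt p$. Let $\lambda=1/256$, let $g$ be a standard Gaussian vector, and let $\sigma_1,\dots,\sigma_p$ be the singular values of $\Delta$. Since $b$ is uniform under $\mu_X$,

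$$\mathbb E_{\mu_X}e^{\lambda\|\Delta b\|^2}=\mathbb E_g\mathbb E_b\,e^{\sqrt{2\lambda}\,g^\intercal\Delta b}\leqslant\mathbb E_g\,e^{\lambda\|\Delta^\intercal g\|^2/p}=\prod_k\Big(1-\frac{2\lambda\sigma_k^2}p\Big)^{-1/2}\leqslant e^{2\lambda\|\Delta\|_{\mathrm F}^2/p},$$

where the last step uses $2\lambda\sigma_k^2/p\leqslant1/2$. Lemma A.5 gives $\mathbb E_\pi\|\Delta b\|^2\leqslant256J+2\|\Delta\|_{\mathrm F}^2/p$.

Suppose next that $\|\Delta\|>8\sqrt p$. Let $\xi=\max\{\|X\|-2\sqrt p,0\}$, and define $\xi'$ from $X'$ in the same way. Then $\|\Delta\|\leqslant2(\xi+\xi')$, so $\|\Delta b\|^2\leqslant8(\xi^2+\xi'^2)$. Both matrices are standard Gaussian, so $\mathbb E[\xi^2]=\mathbb E[\xi'^2]\leqslant2$ by Lemma A.6.

Combining the two cases with (4.2) and (4.3), we obtain

$$\mathrm I(\eta;\Pi)\leqslant258\,\mathrm I(\eta;\Pi\mid X)+4\,\mathrm I(X;\Pi)/p+32 .\qquad\square$$

We now show that a protocol with little information cannot find the planted pair.

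**Lemma 4.4.** *The following statements hold:*

1. *With probability tending to $1$ as $p\to\infty$, there are $x,y\in\{\pm1\}^p$ with $x^\intercal X_\Sigma y\geqslant Np^{3/2}/2$.*
2. *If $(601N)^r(s/p+1)\leqslant p/\sqrt N$, then any $x,y\in[-1,1]^p$ output by an $r$-round protocol with $s$ bits per site satisfy $\mathbb E|x^\intercal X_\Sigma y|\leqslant5\sqrt N\,p^{3/2}$.*

*Proof.* For the first statement, take $x=\operatorname{sign}(a)$ and $y=\sqrt p\,b$. By (4.1), $x^\intercal X_\Sigma y$ is $N\sqrt{p/2}\,\|a\|_1$ plus a centred Gaussian of variance $Np^2/2$. The claim follows because $\|a\|_1/p\to\sqrt{2/\pi}$ in probability and $1/\sqrt\pi>1/2$.

For the second statement, we may fix the random bits of the protocol. For fixed $x$ and $y$, each of $\zeta_1=\langle x,a\rangle/\sqrt p$ and $\zeta_2=\langle y,b\rangle$ is subgaussian under $\mu$ with variance proxy $1$. So $\mathbb E_\mu e^{\zeta_k^2/4}\leqslant\sqrt2$. Apply Lemma A.5 to the law of $\eta$ given the transcript, and average over transcripts. Together with Lemma 4.2, this gives

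$$\mathbb E[\zeta_k^2]\leqslant4(\mathrm I(\eta;\Pi_r)+1)\leqslant4p/\sqrt N .$$

By (4.1) and Lemma A.6,

$$\mathbb E|x^\intercal X_\Sigma y|\leqslant N\sqrt{p/2}\;\mathbb E|\zeta_1\zeta_2|+\sqrt N\,p\,\mathbb E\|X_0\|\leqslant(2\sqrt2+2)\sqrt N\,p^{3/2}.\qquad\square$$

## 4.2 From Matrices to Digraphs

*Proof of Theorem 4.1.* We use $N=\lceil(500\alpha)^2\rceil$ sites and leave the others empty. In both parts of the theorem, the sites build a bipartite digraph whose two sides are copies of $\{1,\dots,p\}\times\{1,\dots,t\}$, where $p=\lfloor n/(2t)\rfloor$. Any remaining vertices are isolated.

Let $\Xi$ be the matrix of net flows from the left side to the right side. For a vector $x$ on one side, let $\hat x\in\mathbb R^p$ be its average over the second coordinate. We will ensure that, for some scale $\kappa>0$ and with probability $1-o(1)$ as $p\to\infty$,

$$\big|x^\intercal\Xi y/\kappa-\hat x^\intercal X_\Sigma\hat y\big|\leqslant2\sqrt N\,p^{3/2}\quad\text{for all }x,y\in[-1,1]^{pt}. \tag{4.4}$$

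We may assume that $p$ exceeds any given constant, and in the first part also that $N\leqslant p$. Otherwise the claimed bounds are trivial for large $C$.

*Weighted digraphs.* Take $t=1$ and $\kappa=p^2$. Site $j$ clips the entries of $X_j$ to $[-p^2,p^2]$, multiplies them by $p^2$, and rounds them to integers. A positive entry becomes an edge from left to right, and a negative entry an edge from right to left. The total weight is at most $p^7$. After division by $\kappa$, each site introduces an error of expected Frobenius norm $O(1/p)$. So $\mathbb E\|\Xi/\kappa-X_\Sigma\|=O(1)$, and (4.4) follows from Markov's inequality.

*Unweighted oriented graphs.* Take $t=N\lceil\ln^2n\rceil$ and $\kappa=t^2/(N\ln n)$. Assign each pair of a left vertex $(k,\cdot)$ and a right vertex $(l,\cdot)$ to an independent, uniformly random site $j$. That site orients the pair from left to right with probability $(1+X_j(k,l)/\ln n)/2$, clipped to $[0,1]$, and from right to left otherwise.

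With probability $1-o(1)$ no clipping occurs. Given the $X_j$, the entries of $\Xi$ are then independent signs with means $X_\Sigma(k,l)/(N\ln n)$. By Hoeffding's inequality and a union bound over the $4^{pt}$ pairs of sign vectors, with probability $1-o(1)$ every $x^\intercal\Xi y$ is within $2(pt)^{3/2}$ of its mean $\kappa\,\hat x^\intercal X_\Sigma\hat y$. This gives (4.4).

*Comparing the output with the optimum.* Suppose that $(601N)^r(s/p+1)\leqslant p/\sqrt N$. The coins used to build the digraph are independent of the $X_j$ and of $\eta$, so we count them as random bits of the protocol. By (4.4), Lemma 2.1 and the first statement of Lemma 4.4, with probability $1-o(1)$ we have

$$\mathrm{CF}(G)\geqslant\kappa\,(N/2-2\sqrt N)\,p^{3/2}/8\geqslant\kappa Np^{3/2}/20\geqslant25\alpha\kappa\sqrt N\,p^{3/2}.$$

By Lemma 2.1, the cyclic flow of the output is $|x_L^\intercal\Xi y_R-y_L^\intercal\Xi x_R|$. Here $x,y\in[-1,1]^n$ are determined by the output, and the subscripts denote restrictions to the two sides. By (4.4), the second statement of Lemma 4.4 and Markov's inequality, this is at most $24\kappa\sqrt N\,p^{3/2}$ with probability at least $1/2-o(1)$. So the protocol is not an $\alpha$-approximation.

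It follows that $s+p>p^2/\big((601N)^r\sqrt N\big)$. Substituting $N$ and the two values of $p$ gives the two bounds. □

## 4.3 Further Discussion

Combining the two chapters gives the trade-offs stated in the introduction.

**Corollary 4.5.** *Suppose that there are at least $3\cdot10^5\alpha^2$ sites.*

1. *For fixed $r$ and $1\leqslant\alpha\leqslant cn^{1/(2r+1)}$, the least cost of an $r$-round $\alpha$-approximation is $\widetilde\Theta(n^2/\alpha^{2r+1})$.*
2. *For fixed $\varepsilon\in(0,1)$ and $\alpha_0\leqslant\alpha\leqslant n$, the least number of rounds of an $\alpha$-approximation with cost at most $n^{2-\varepsilon}$ is $\Theta(\log n/\log\alpha)$. This order is attained with cost $\widetilde O(n)$.*

*Proof.* Both lower bounds follow from Theorem 4.1, and the second upper bound is Theorem 3.8. For the first upper bound, apply Theorem 3.5 with $m=\lceil n(C\sqrt r/\alpha)^{2r+1}\rceil$. If this exceeds $n$, then $\alpha=O(\sqrt r)$ and the sites can send their whole inputs. □

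**Corollary 4.6.** *Consider streaming algorithms that read the edges of an unweighted oriented graph in arbitrary order. For fixed $\alpha\geqslant1$ and $\varepsilon\in(0,1)$, every $\alpha$-approximation with $n^{2-\varepsilon}$ bits of memory needs $\Omega(\log n)$ passes. For some absolute constant $\alpha$, $O(\log n)$ passes and $\widetilde O(n)$ bits suffice.*

The proof is in Appendix A.3.

**Sparsification.** On oriented graphs, the sampling step of [13, Section 3.3] takes two rounds in our model, one for the degrees and one for the sampled edges. It keeps $O(n\log n/\lambda_2)$ edges, where $\lambda_2$ is the second smallest eigenvalue of the normalised Hermitian Laplacian. Our unweighted instances are orientations of a complete bipartite graph, for which a Frobenius norm bound gives $\lambda_2\geqslant1-2^{-1/2}$. Theorem 4.1 therefore shows that no way of clustering the sample achieves a constant ratio on all inputs. It shows the same for every other scheme with a constant number of rounds and cost $n^{2-\varepsilon}$.

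**More clusters.** For fixed $k\geqslant3$, consider maximising the total Trade Flow $\sum_{i<j}|\mathrm{NF}(S_i,S_j)|$ over partitions into at most $k$ parts. The total Trade Flow of a three-way partition is at least its cyclic flow. For any partition, it is a sum of fewer than $k^2$ terms $|x^\intercal Fy|$ with $x,y\in[-1,1]^n$. So all our bounds hold for this objective too, with constants that depend on $k$.

# Chapter 5. Concluding Remarks

We have determined, up to logarithmic factors and for every fixed number of rounds, how accuracy and communication trade against each other when a digraph held by sufficiently many sites is clustered by net flow.

**Algorithms.** The Structure Theorem allows the normalisation of the Hermitian matrix to be learnt during power iteration, without restarting it. The protocol of Theorem 3.5 is optimal in communication, but its final search does not run in polynomial time. We do not know whether an efficient coordinator can attain the same exponent for every budget. Theorem 3.8 is efficient, but its constant $\alpha_0$ is very large and we have not tried to optimise it.

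**Lower Bounds.** Our lower bound needs of the order of $\alpha^2$ sites, with each edge known to only one of them. It does not cover two sites, nor the model in which the vertices are the processors and both endpoints see each edge. For unweighted oriented graphs it gives the optimal order of the number of rounds at constant $\alpha$, but leaves a gap in the exponent of $\alpha$. These cases remain open.

# Appendix A. Standard Tools and Omitted Proofs

## A.1 Inequalities Used in Chapters 3 and 4

The first statement below follows by expanding moments and by Hölder's inequality. The second follows from the first and Bernstein's inequality [4].

**Lemma A.1.** *Let $z,z'$ be fixed vectors, and let $g,g_1,\dots,g_q$ be independent seeds.*

1. *The product $\langle z,g\rangle\langle z',g\rangle$ has mean $\langle z,z'\rangle$ and variance at most $2\|z\|^2\|z'\|^2$. Moreover, $\mathbb E\langle z,g\rangle^4\leqslant3\|z\|^4$ and $\mathbb E|\langle z,g\rangle|\geqslant\|z\|/\sqrt3$.*
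2. *If $m\geqslant1$ and $q\geqslant Cm\ln n$, then with probability at least $1-n^{-10}$,*
$$\Big|\frac1q\sum_j\langle z,g_j\rangle\langle z',g_j\rangle-\langle z,z'\rangle\Big|\leqslant\frac{\|z\|\|z'\|}{\sqrt m}$$
*and*
$$\frac{\|z\|}2\leqslant\frac1q\sum_j|\langle z,g_j\rangle|\leqslant\Big(\frac1q\sum_j\langle z,g_j\rangle^2\Big)^{1/2}\leqslant2\|z\|.$$

**Lemma A.2** (Bonami's inequality, [4]). *A polynomial $\xi$ of degree at most $4$ in independent uniform signs satisfies $\mathbb E[\xi^4]\leqslant9^4(\mathbb E[\xi^2])^2$. Hence, by the Paley–Zygmund inequality, $\mathbb P\big[|\xi|\geqslant|\mathbb E\xi|/2\big]\geqslant9^{-4}/2$.*

**Lemma A.3** (Krivine's rounding, [2]). *Given vectors $a_1,\dots,a_n,b_1,\dots,b_n$ of norm at most $1$, one can sample $x,y\in\{\pm1\}^n$ in polynomial time so that $\mathbb E[x_uy_v]=c_0\langle a_u,b_v\rangle$ for all $u,v$, where $c_0=2\ln(1+\sqrt2)/\pi>0.56$.*

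**Lemma A.4** (Talagrand's inequality, [20]). *Let $\gamma$ be the standard Gaussian measure on $\mathbb R^k$. For every probability measure $\pi$ on $\mathbb R^k$ there is a coupling of $X\sim\pi$ and $X'\sim\gamma$ with $\mathbb E\|X-X'\|^2\leqslant2\,\mathrm{KL}(\pi\,\|\,\gamma)$.*

**Lemma A.5** (Donsker–Varadhan inequality, [4]). *For probability measures $\pi,\mu$ and a function $f$, it holds that $\mathbb E_\pi f\leqslant\mathrm{KL}(\pi\,\|\,\mu)+\ln\mathbb E_\mu e^f$ whenever these quantities are defined.*

**Lemma A.6** ([7]). *A $p\times p$ standard Gaussian matrix $X$ satisfies $\mathbb E\|X\|\leqslant2\sqrt p$ and $\mathbb P[\|X\|\geqslant2\sqrt p+t]\leqslant e^{-t^2/2}$ for all $t\geqslant0$.*

## A.2 Proof of Lemma 2.1

The first statement follows by expanding $x^\intercal Fy$ and using $\mathrm{NF}(S,T)=-\mathrm{NF}(T,S)$.

For the second, divide $V$ into four classes according to the value of $(x_u,y_u)$. Then $x^\intercal Fy$ is a sum of four terms $\pm2\,\mathrm{NF}(S,T)$, one for each pair of classes that differ in exactly one sign. One of these pairs has $|\mathrm{NF}(S,T)|\geqslant|x^\intercal Fy|/8$.

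For each of the four pairs, let $R=V\setminus(S\cup T)$, and list the partitions $(S,T,R)$, $(S,T\cup R,\emptyset)$ and $(S\cup R,T,\emptyset)$. Before absolute values are taken, their cyclic flows sum to $3\,\mathrm{NF}(S,T)$. So one of the three has cyclic flow at least $|\mathrm{NF}(S,T)|$. □

## A.3 Proof of Corollary 4.6

For the lower bound, let $N=\lceil3\cdot10^5\alpha^2\rceil$ sites simulate a $k$-pass algorithm with $s$ bits of memory, by relaying its memory through the coordinator. This takes $kN$ rounds, and each site sends $ks$ bits. The second part of Theorem 4.1 gives

$$ks+n\geqslant\frac{n^2}{(C\alpha)^{2kN+5}\ln^4n}.$$

For $s\leqslant n^{2-\varepsilon}$ this implies $k=\Omega(\log n)$.

For the upper bound, we run the phases of Theorem 3.8 with $\alpha=\alpha_0$, using one pass for each round. This yields a certificate $Q$ and a witness $W$ with $\Phi\leqslant\operatorname{tr}Q\leqslant B\operatorname{val}(W)$, where $B=2^{36}$. To keep the memory small, we round by truncation in place of Lemma A.3.

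Let $y=Wg$ for a seed $g$, and let $y'$ be $y$ clipped to $[-B,B]$. Since $|y_u-y'_u|\leqslant y_u^2/(4B)$, Lemma A.1 gives $\mathbb E(y_u-y'_u)^2\leqslant3/(16B^2)$. By (2.1) and the definition of a certificate,

$$\mathbb E\|F(y-y')\|_1\leqslant\sqrt{\operatorname{tr}Q}\cdot\mathbb E\|y-y'\|_Q\leqslant\frac{\sqrt3}4\operatorname{val}(W).$$

Lemma A.1 also gives $\mathbb E\|Fy\|_1\geqslant\operatorname{val}(W)/\sqrt3$. Hence $\mathbb E\|Fy'\|_1\geqslant\operatorname{val}(W)/7$.

Round $y'/B$ without bias to a sign vector $y''$. By convexity, $\mathbb E\|Fy''\|_1\geqslant\Phi/(7B^2)$. As $\|Fy''\|_1\leqslant\Phi$, with high probability one of $O(\log n)$ samples reaches $\Phi/(14B^2)$.

We draw such samples for every witness. One more pass computes all the vectors $Fy''$. A final pass evaluates the partitions that Lemma 2.1 gives for the pairs $(\operatorname{sign}(Fy''),y'')$, and we return the best one. □
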